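# Time-Dependent Generalized Nash Equilibria Without Norm Compactness: An Exact Condition on the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized Nash games in $L^2([0,T],\mathbb R^n)$ with a closed, bounded, convex shared constraint imposed at each time. The costs are built from running terms and from convex or quasiconvex functions of a Hilbert-valued time integral, called the memory. Weak continuity, differentiability and monotonicity of the associated operator are not assumed. Within this class, all games with a given memory have an equilibrium if and only if the memory maps the selections of every measurable family of feasible continua onto a closed set. The same condition characterizes solvability of the corresponding evolutionary variational inequalities. It holds for finitely many integrals and for one scalar stock, but it can fail for two stocks, or for one stock and one further integral.

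**Keywords** Generalized Nash equilibrium problem · Evolutionary variational inequality · Quasiconvexity · Decomposable set · Topological degree

**Mathematics Subject Classification** 49J40 · 91A10 · 90C26 · 54C65

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) of Rosen's type [1], the players share one convex constraint. In finite dimensions, existence for quasiconvex costs follows from a reformulation as a variational inequality [2, 3]. Aussel, Gupta and Mehra [4] carried this approach over to time-dependent strategies by means of an evolutionary variational inequality (EVI). Their existence results [4, Theorem 4.1 and Corollary 4.1] concern a norm compact convex set $K=\{x\in L^2: x(t)\in C(t)\text{ a.e.}\}$. Such a set is a single point (Remark 2.1), and Corollary 4.1 of [4] becomes false if compactness is simply replaced by weak compactness (Example 2.1).

Later results on weakly compact sets also place their hypotheses on the costs in the weak topology. Cotrina and Zúñiga [5] treat quasiconvex costs, whose continuity must be understood weakly in view of Example 2.1. For convex costs, one assumes weak lower semicontinuity of the costs or of the Nikaido–Isoda function, or pseudomonotonicity [6–8]. These results allow more general constraints than ours. However, even the interaction $\int_0^T x^1(t)x^2(t)\,dt$ is not weakly lower semicontinuous.

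We keep the pointwise constraints of [4], replace compactness by closedness and boundedness, and allow nonlinear instantaneous interactions. Different times are linked through a *memory* $Mx=\int_0^Th(t,x(t))\,dt$, and the costs have the composite form (H1)–(H4) of Sect. 2. For this class, Theorem 4.2 gives a necessary and sufficient condition on $M$ for all games to have equilibria. Corollary 4.2 determines exactly how many stocks and integrals can be allowed. Approximate equilibria exist for every memory.

Several ingredients come from other areas. Combining Lyapunov convexity with a fixed point on aggregates is standard in games with a continuum of players [9]. Bielawski and Górniewicz [10] used the fixed point index to obtain lower semicontinuous selections of zero-dimensional solution sets, and essential components go back to Kinoshita [11]. Fu and Page [12] use the fact that scalar images of continua are convex, assuming that a continuum-valued subcorrespondence is given. Our Proposition 4.1 needs neither zero-dimensionality nor such a subcorrespondence. Our necessity proof develops the oscillation device of Khan, Rath and Sun [13].

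Section 2 presents the model, Sect. 3 the reformulation, and Sect. 4 the existence results.

## 2 Notation and Motivating Examples

### 2.1 Time-Dependent GNEP with Memory

Let $I=[0,T]$, with the Lebesgue $\sigma$-algebra, and let $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ be the inner product of $L^2(I,\mathbb R^n)$. For a set-valued map $D$ on $I$, let $S_D$ be the set of its measurable selections, identified when equal a.e. Throughout,
$$K=S_C, \tag{1}$$
where $C:I\rightrightarrows\mathbb R^n$ is measurable with nonempty compact convex values, and $|\xi|\le c(t)$ on $C(t)$ for some $c\in L^2(I)$ with $c\ge1$. Every nonempty, closed, bounded, convex subset of $L^2$ defined by pointwise constraints has this form [14].

*Remark 2.1* A set defined by pointwise constraints that contains two points $x\ne x'$ is not norm compact. Indeed, let $x_k=x$ where $\sin kt>0$, and $x_k=x'$ elsewhere. Then $x_k$ converges weakly to $(x+x')/2$ and stays at distance $\|x-x'\|/2$ from it.

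There are $p$ players. Player $\nu$ controls the block $x^\nu\in L^2(I,\mathbb R^{n_\nu})$ of $x=(x^\nu,x^{-\nu})$ and has cost $\theta_\nu$. For a shared constraint set $\Omega\subset K$ and $x\in\Omega$, put
$$\Delta_\Omega(x)=\max_\nu\ \sup\{\theta_\nu(x)-\theta_\nu(x'):\ x'\in\Omega,\ x'^{-\nu}=x^{-\nu}\}.$$
We call $x$ an *equilibrium* on $\Omega$ if $\Delta_\Omega(x)=0$, and an *$\varepsilon$-equilibrium* if $\Delta_\Omega(x)\le\varepsilon$. Unless stated otherwise, $\Omega=K$.

Let $Y$ be a separable Hilbert space. Let $h:I\times\mathbb R^n\to Y$ be Carathéodory (measurable in $t$, continuous in the other variables), with $\|h(t,\xi)\|\le\kappa(c(t)^2+|\xi|^2)$ for a constant $\kappa$. Define
$$Mx=\int_0^Th(t,x(t))\,dt,\qquad Z=\overline{M(K)}.$$

**Definition 2.1** A *game with memory $M$* has costs
$$\theta_\nu(x)=\int_0^T\ell_\nu\big(t,x(t),B_\nu Mx\big)\,dt+\Phi_\nu(Mx,B_\nu Mx), \tag{2}$$
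where the following hold for each $\nu$.

- **(H1)** $B_\nu:Y\to Y$ is bounded and linear, and $B_\nu h(t,\xi)$ does not depend on $\xi^\nu$. There is a closed convex cone $Q_\nu\subset Y$ such that $\langle y,h(t,\xi)\rangle$ is convex in $\xi^\nu$ for all $y\in Q_\nu^*=\{y:\langle y,q\rangle\ge0\ \forall q\in Q_\nu\}$.
- **(H2)** $\ell_\nu:I\times\mathbb R^n\times Y\to\mathbb R$ is Carathéodory and convex in $\xi^\nu$, and $|\ell_\nu(t,\xi,b)|\le\kappa(c(t)^2+|\xi|^2)$ for $b\in B_\nu Z$.
- **(H3)** $\Phi_\nu$ is continuous on $O_\nu\times Y$, where $O_\nu\supset Z$ is open and convex with $O_\nu-Q_\nu\subset O_\nu$. Moreover, $\Phi_\nu(a-q,b)\le\Phi_\nu(a,b)$ for $q\in Q_\nu$.
- **(H4)** Either all the functions $\Phi_\nu(\cdot,b)$ are convex, or they are all quasiconvex and $\ell_\nu=0$.

Here $B_\nu Mx$ is a part of the memory that player $\nu$ cannot influence. The hypotheses make $\theta_\nu$ norm continuous on $K$ and quasiconvex in $x^\nu$. In the quasiconvex case of (H4), running costs may be included as coordinates of $M$.

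A *continuum* is a nonempty compact connected set.

**Definition 2.2** The memory $M$ is *closed on continua* if $M(S_D)$ is closed in $Y$ for every measurable map $D$ whose values are continua $D(t)\subset C(t)$.

### 2.2 Examples: Electricity Markets and a Game Without Equilibrium

Let $x^\nu(t)$ be the output of producer $\nu$, and let $C(t)$ describe capacity and network limits. Let $f_\nu(t,\xi)$ be that producer's cost net of revenue, and let $\sigma(t,\xi)$ be the total emission rate. Assume that these functions are Carathéodory, have the growth above, and are convex in $\xi^\nu$. Two natural models are
$$\theta_\nu(x)=\frac{\int_0^Tf_\nu(t,x(t))\,dt}{\int_0^Tx^\nu(t)\,dt}
\qquad\text{and}\qquad
\theta_\nu(x)=\int_0^Tf_\nu(t,x(t))\,dt+\Psi_\nu(s_x). \tag{3}$$

In the first model, outputs are bounded below by a positive constant, and each producer minimizes net cost per unit. Definition 2.1 applies with $h=(f_\nu,\xi^\nu)_\nu\in\mathbb R^{2p}$, $B_\nu=0$, $O_\nu=\{a:a_{2\nu}>0\}$ and $Q_\nu=\{q:q_{2\nu-1}\ge0,\ q_{2\nu}=0\}$.

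In the second, $s_x(t)=\int_0^te^{t'-t}\sigma(t',x(t'))\,dt'$ is a pollution stock, and $\Psi_\nu$ is continuous, convex and nondecreasing on $Y=L^2(I)$. Here $Mx=s_x$, $B_\nu=0$, and $Q_\nu$ is the cone of nonnegative functions.

Both models have equilibria by Corollary 4.1. The next example shows why a condition on the memory is needed.

*Example 2.1* Let $T=1$, $C(t)=[-1,1]\times[0,1]$, and
$$\theta_1(x)=\sum_{j\ge0}4^{-j}\Big(\int_0^1t^jx^1(t)\,dt-\int_0^1x^2(t)\,dt\Big)^2,\qquad
\theta_2(x)=\int_0^1\big(x^2(t)+|x^1(t)|-1\big)^2dt.$$
Each cost is continuous on $L^2$ and convex in the player's own variable. At an equilibrium, $x^2=1-|x^1|$. Put $r=\int_0^1x^2\,dt$.

If $r=0$, player 1 can obtain cost zero, so all moments of $x^1$ vanish. Then $x^1=0$ and $r=1$, a contradiction. If $r>0$, the numbers $a_j=\int_0^1t^jx^1\,dt-r$ tend to $-r$. The gradient $2\sum_j4^{-j}a_jt^j$ of $\theta_1$ in $x^1$ is then a nonzero analytic function. Optimality forces $|x^1|=1$ a.e., so $r=0$, again a contradiction.

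Thus there is no equilibrium. The remaining hypothesis of [4, Corollary 4.1] is that no unconstrained minimizer is feasible. To meet it, give each player one more coordinate, constrained to be zero, and add its integral to that player's cost.

## 3 Reformulation of the Time-Dependent GNEP

### 3.1 Preliminary Results

We use the standard theory of measurable closed-valued maps into Polish spaces [15, Chap. III]: measurable projection and selection, Castaing representations, and Filippov's lemma. We also use the following results.

- *Aumann's theorem* [16]. The integrals of the selections of a measurable, integrably bounded map $I\rightrightarrows\mathbb R^m$ with nonempty compact values form a compact convex set.
- *Degree* [17]. Let $H:\mathbb R^n\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values, and let $U$ be bounded and open with $0\notin H(\partial U)$. The degree $\deg(H,U)$ extends Brouwer's degree and has the existence, excision, additivity and homotopy properties.
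- *Fryszkowski's theorem* [18]. Let $X$ be a separable Banach space. A lower semicontinuous map from a compact metric space to the nonempty closed decomposable subsets of $L^1(I,X)$ has a continuous selection. A set is *decomposable* if it contains $u1_J+v1_{I\setminus J}$ whenever it contains $u,v$ and $J$ is measurable.
- *The Kakutani–Fan–Glicksberg theorem* [19, Corollary 17.55]. A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has closed graph and nonempty convex values.

The next lemma is classical (compare [14]).

**Lemma 3.1** *Let $D$ be measurable with nonempty compact values $D(t)\subset C(t)$.*

(i) *The set $\overline{M(S_D)}$ is compact and convex, with support function $y\mapsto\int_0^T\max_{\xi\in D(t)}\langle y,h(t,\xi)\rangle\,dt$. In particular, $Z$ is compact and convex.*

(ii) *The set $M(S_D)$ is closed if $\dim Y<\infty$, or if $h(t,D(t))$ is convex for a.e. $t$.*

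*Proof* By Filippov's lemma, $M(S_D)$ consists of the integrals of the measurable selections $v$ of $t\mapsto h(t,D(t))$. If $\dim Y<\infty$, it is compact and convex by Aumann's theorem.

In general, take finite rank orthogonal projections $\Pi_j$ converging strongly to the identity. They converge uniformly on each compact set $h(t,C(t))$, so dominated convergence gives $\sup_{x\in K}\|Mx-\Pi_jMx\|\to0$. Hence $\overline{M(S_D)}$ is the Hausdorff limit of the compact convex sets $\Pi_jM(S_D)$, and is itself compact and convex. A measurable choice of maximizers gives the support function.

If the sets $h(t,D(t))$ are convex, the functions $v/c$ form a closed, bounded, convex subset of $L^2(I,Y)$. Its image $M(S_D)$ under the bounded linear map $w\mapsto\int_0^Tcw\,dt$ is weakly compact, hence closed. □

For $\Omega\subset K$, the problem $EVI(F,\Omega)$ asks for $x\in\Omega$ and $g\in F(x)$ such that $\langle\!\langle g,x'-x\rangle\!\rangle\ge0$ for all $x'\in\Omega$.

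**Definition 3.1** An *operator with memory $M$* is a map on $K$ of the form
$$F(x)=\bigcup_{\lambda\in R(Mx)}F_\lambda(x),\qquad F_\lambda(x)=\{g\in L^2: g(t)\in G(t,x(t),\lambda)\text{ a.e.}\},$$
with the following data.

- $\Lambda$ is a compact, convex, metrizable subset of a Hausdorff locally convex space.
- $R:Z\rightrightarrows\Lambda$ has closed graph and nonempty convex values.
- $G(t,\cdot,\cdot):C(t)\times\Lambda\rightrightarrows\mathbb R^n$ has nonempty convex values and a closed graph that depends measurably on $t$. Its values lie in the ball of radius $c_1(t)$ about the origin, for some $c_1\in L^2(I)$.

The basic example is $F(x)(t)=G(t,x(t),Mx)$ with $G$ single-valued and Carathéodory, $\Lambda=Z$ and $R(z)=\{z\}$.

Define the *instantaneous solution set*
$$E(t,\lambda)=\{\xi\in C(t):\ \exists v\in G(t,\xi,\lambda),\ \langle v,\eta-\xi\rangle\ge0\ \ \forall\eta\in C(t)\}.$$
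By a measurable choice of $v$, every element of $S_{E(\cdot,\lambda)}$ solves $EVI(F_\lambda,K)$.

### 3.2 Reformulation as an Evolutionary Variational Inequality

As in [2, 4], we use normals to sublevel sets. We take them in the memory space $Y$, where the compact set $Z$ is available.

**Theorem 3.1** *For every game with memory $M$, there is an operator $F$ with memory $M$ such that the following hold for all $\Omega\subset K$.*

(i) *Let $z\in Z$ and $\lambda\in R(z)$. If each $x_k$ solves $EVI(F_\lambda,\Omega)$ and $Mx_k\to z$, then $\Delta_\Omega(x_k)\to0$.*

(ii) *Every solution of $EVI(F,\Omega)$ is an equilibrium on $\Omega$.*

*Proof* We first construct bounded maps $R_\nu:Z\rightrightarrows Q_\nu^*$ with nonempty convex values, whose graphs are closed for the norm topology on $Z$ and the weak topology on $Y$.

*Convex case.* Let $R_\nu(z)$ be the subdifferential of $\Phi_\nu(\cdot,B_\nu z)$ at $z$. It is nonempty and convex, and it lies in $Q_\nu^*$ by (H3). By continuity, $\Phi_\nu$ is bounded on a uniform neighborhood of the compact set $\{(z,B_\nu z):z\in Z\}$. Hence $R_\nu$ is bounded. The subgradient inequality passes to the limit, so the graph is closed.

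*Quasiconvex case.* The set
$$P_\nu=\{(a,z)\in O_\nu\times Z:\ \Phi_\nu(a,B_\nu z)<\Phi_\nu(z,B_\nu z)\}$$
is open in $Y\times Z$. Let $\delta_\nu$ be the distance to its complement in $Y\times Z$, and put
$$R_\nu(z)=\{y\in Q_\nu^*:\ \|y\|\le1,\ \ \langle y,z-a\rangle\ge\delta_\nu(a,z)\text{ whenever }(a,z)\in P_\nu\}.$$
This set is convex. The graph is closed because $P_\nu$ is open and $\delta_\nu$ is continuous.

Let $W=\{a:(a,z)\in P_\nu\}$. If $W$ is empty, then $0\in R_\nu(z)$. Otherwise, $W$ is open and convex and does not contain $z$, so some unit vector $y$ satisfies $\langle y,a\rangle\le\langle y,z\rangle$ on $W$. Since $W-Q_\nu\subset W$, we have $y\in Q_\nu^*$. For $a\in W$, the open ball of radius $\delta_\nu(a,z)$ about $a$ lies in $W$. It follows that $y\in R_\nu(z)$.

*The operator.* Let $r_0$ bound all the maps $R_\nu$, and set
$$\Lambda=Z\times\prod_\nu\{y\in Q_\nu^*:\|y\|\le r_0\},\qquad R(z)=\{z\}\times\prod_\nu R_\nu(z).$$
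The last $p$ factors carry the weak topology. For $\lambda=(z,y_1,\dots,y_p)$, define
$$L_\nu(t,\xi,\lambda)=\ell_\nu(t,\xi,B_\nu z)+\langle y_\nu,h(t,\xi)\rangle,\qquad G(t,\xi,\lambda)=\prod_\nu\partial_{\xi^\nu}L_\nu(t,\xi,\lambda).$$
Each $L_\nu$ is Carathéodory, convex in $\xi^\nu$, and bounded in absolute value by $\kappa'(c(t)^2+|\xi|^2)$, where $\kappa'=\kappa(1+r_0)$. The subgradient inequality need only be tested at rational points. Thus the graph of $G(t,\cdot,\cdot)$ is closed and measurable in $t$. Testing at distance $c(t)$ shows that each partial subgradient at a point of $C(t)$ has norm at most $7\kappa'c(t)$. So Definition 3.1 is satisfied.

*Proof of* (i). Suppose that the conclusion fails. Along a subsequence, there are a fixed $\nu$, a number $\varepsilon>0$ and points $x_k'\in\Omega$ differing from $x_k$ only in block $\nu$, such that
$$\theta_\nu(x_k')-\theta_\nu(x_k)\le-\varepsilon,\qquad Mx_k'\to a\in Z. \tag{4}$$
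Put $b=B_\nu z$ and $b_k=B_\nu Mx_k=B_\nu Mx_k'$, so that $b_k\to b$. The variational inequality and the subgradient inequality give
$$\int_0^T\big[\ell_\nu(t,x_k'(t),b)-\ell_\nu(t,x_k(t),b)\big]dt+\langle y_\nu,Mx_k'-Mx_k\rangle\ge0. \tag{5}$$
By dominated convergence, $\int_0^T\max_{\xi\in C(t)}|\ell_\nu(t,\xi,b_k)-\ell_\nu(t,\xi,b)|\,dt\to0$.

In the convex case, (4) and (5) therefore yield
$$-\varepsilon\ge\Phi_\nu(a,b)-\Phi_\nu(z,b)-\langle y_\nu,a-z\rangle\ge0,$$
which is absurd. In the quasiconvex case, $\ell_\nu=0$ and (4) gives $(a,z)\in P_\nu$. Hence $\langle y_\nu,z-a\rangle\ge\delta_\nu(a,z)>0$, contradicting the limit of (5).

Assertion (ii) is (i) for a constant sequence. □

## 4 Existence of Time-Dependent Equilibria

The sets $E(t,\lambda)$ may be disconnected, and their components may split or disappear as $\lambda$ varies. We show that a continuum can still be chosen inside them in a stable way, if the choice is allowed to change on small sets of times.

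**Proposition 4.1** *For any operator with memory $M$, there are continua $D(t,\lambda)\subset E(t,\lambda)$ such that:*

(i) *$D(\cdot,\lambda)$ is measurable for each $\lambda$;*

(ii) *every sequence $\lambda_j\to\lambda$ has a subsequence along which, for a.e. $t$, each open set containing $D(t,\lambda)$ contains $D(t,\lambda_j)$ for all large $j$.*

*Proof* *Step 1: the normal map.* Let $\pi_t$ be the metric projection onto $C(t)$. Following Robinson [20], put
$$H(t,u,\lambda)=G(t,\pi_tu,\lambda)+u-\pi_tu,\qquad u\in\mathbb R^n.$$
This map is upper semicontinuous in $(u,\lambda)$, with nonempty compact convex values. If $0\in H(t,u,\lambda)$, then $\pi_tu\in E(t,\lambda)$.

Every $v\in H(t,u,\lambda)$ satisfies $|v-u|\le c(t)+c_1(t)$. Hence $H(t,\cdot,\lambda)$ has degree one on large balls centered at the origin. The set $N(t)=\{(u,\lambda):0\in H(t,u,\lambda)\}$ is therefore nonempty, compact and measurable in $t$. Fix a metric on $\Lambda$, and let $\rho(t,u,\lambda)$ be the distance from $(u,\lambda)$ to $N(t)$. This is a Carathéodory function.

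*Step 2: essential sets.* Let $\mathcal U$ be the countable family of nonempty connected finite unions of open balls with rational centers and radii. Call $U\in\mathcal U$ *essential at $(t,\lambda)$* if $H(t,\cdot,\lambda)$ has no zero on $\partial U$ and has nonzero degree on $U$.

This holds if and only if some polynomial map $q$ with rational coefficients satisfies
$$\langle q(u),v\rangle>0\quad\text{for all }u\in\partial U,\ v\in H(t,u,\lambda), \tag{6}$$
and $\deg(q,U)\ne0$. Indeed, suppose that $H$ has no zero on $\partial U$. Strict separation, upper semicontinuity and a partition of unity give a continuous $q$ satisfying (6). By compactness, a sufficiently close rational polynomial approximation also satisfies (6). Conversely, (6) excludes zeros on $\partial U$. Whenever (6) holds, the linear homotopy shows that $H$ and $q$ have the same degree.

For fixed $q$, condition (6) is open in $\lambda$ by compactness, and measurable in $t$ by measurable projection. There are countably many $q$, so being essential is also open in $\lambda$ and measurable in $t$.

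*Step 3: nested essential sets.* Call a string $(U_1,\dots,U_k)$ in $\mathcal U$ *admissible at $(t,\lambda)$* if $U_1\supset\dots\supset U_k$, each $U_i$ is essential, and
$$\max_{u\in\overline{U_i}}\rho(t,u,\lambda)<1/i\qquad(1\le i\le k).$$
Again, this condition is open in $\lambda$ and measurable in $t$.

We claim that every admissible string, including the empty one, has an admissible extension. Let $U$ be its last term, or a large ball if the string is empty. The zeros of $H(t,\cdot,\lambda)$ in $U$ form a nonempty compact set. Cover it by finitely many rational balls whose closures lie in $U\cap\{\rho(t,\cdot,\lambda)<1/(k+1)\}$. The union of these balls has finitely many components, all in $\mathcal U$. Their boundaries lie in $U$ and outside the union, so they contain no zero. By excision and additivity, one component has nonzero degree. Take it as $U_{k+1}$.

*Step 4: a continuous choice.* Give $\mathcal U$ the discrete topology. Let $\Sigma(t,\lambda)\subset\mathcal U^{\mathbb N}$ be the set of sequences whose initial strings are all admissible. It is nonempty and closed. By Step 3, it meets the cylinder determined by a string exactly when that string is admissible. Hence $\Sigma$ is measurable in $t$ and lower semicontinuous in $\lambda$.

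The map $(U_k)\mapsto\sum_k2^{-k}e_{(k,U_k)}$, where the $e_{(k,U)}$ are the unit vectors, is a homeomorphism of $\mathcal U^{\mathbb N}$ onto a closed bounded subset of $X=\ell^1(\mathbb N\times\mathcal U)$. With this identification, $\mathcal S(\lambda)=S_{\Sigma(\cdot,\lambda)}$ is a nonempty closed decomposable subset of $L^1(I,X)$. If $w\in\mathcal S(\lambda)$ and $\lambda_j\to\lambda$, measurable selection and dominated convergence give
$$\operatorname{dist}(w,\mathcal S(\lambda_j))=\int_0^T\operatorname{dist}\big(w(t),\Sigma(t,\lambda_j)\big)\,dt\to0.$$
So $\mathcal S$ is lower semicontinuous. By Fryszkowski's theorem, it has a continuous selection $\lambda\mapsto(U_k(\cdot,\lambda))_k$. For each $\lambda$, choose a representative lying in $\Sigma(t,\lambda)$ for every $t$, and define
$$D(t,\lambda)=\pi_t\Big(\bigcap_k\overline{U_k(t,\lambda)}\Big).$$
A decreasing intersection of continua is a continuum, and $\rho(t,\cdot,\lambda)$ vanishes on this one. Thus $D(t,\lambda)$ is a continuum contained in $E(t,\lambda)$. Countable intersections and Carathéodory images preserve measurability, which proves (i).

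Let $\lambda_j\to\lambda$. Along a subsequence, the selected sequences converge for a.e. $t$. For such $t$ and each $k$, this means that $U_k(t,\lambda_j)=U_k(t,\lambda)$ for all large $j$. By compactness, an open set containing $D(t,\lambda)$ contains $\pi_t(\overline{U_k(t,\lambda)})$ for some $k$. It therefore contains $D(t,\lambda_j)$ for all large $j$. □

**Theorem 4.1** *For any operator with memory $M$, there exist $z\in Z$, $\lambda\in R(z)$ and a measurable family of continua $D(t)\subset E(t,\lambda)$ such that $z\in\overline{M(S_D)}$.*

*Proof* With the continua of Proposition 4.1, put $\Gamma(\lambda)=\overline{M(S_{D(\cdot,\lambda)})}\subset Z$. By Lemma 3.1, these sets are nonempty, compact and convex.

Let $\lambda_j\to\lambda$, $z_j\in\Gamma(\lambda_j)$ and $z_j\to z$. Pass to the subsequence given by Proposition 4.1(ii). For every $y\in Y$, Fatou's lemma gives
$$\langle y,z\rangle\le\limsup_j\int_0^T\max_{\xi\in D(t,\lambda_j)}\langle y,h(t,\xi)\rangle\,dt\le\int_0^T\max_{\xi\in D(t,\lambda)}\langle y,h(t,\xi)\rangle\,dt.$$
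Hence $z\in\Gamma(\lambda)$ by Lemma 3.1(i), and $\Gamma$ has closed graph. The Kakutani–Fan–Glicksberg theorem provides a fixed point of $(z,\lambda)\mapsto\Gamma(\lambda)\times R(z)$ on $Z\times\Lambda$. Take $D=D(\cdot,\lambda)$. □

We next show that any failure of closedness on continua produces an unsolvable problem.

**Proposition 4.2** *Suppose that $M$ is not closed on continua. Then there are $z_0\in Z$ and a Carathéodory map $V:I\times\mathbb R^n\times[0,\infty)\to\mathbb R^n$ such that:*

(i) *$|V(t,\xi,r)|\le c(t)+|\xi|$, and $\xi+V(t,\xi,r)\in C(t)$ whenever $\xi\in C(t)$;*

(ii) *no $x\in K$ satisfies $V(t,x(t),\|Mx-z_0\|)=0$ a.e.*

*Proof* There are a measurable family of continua $D(t)\subset C(t)$ and points $x_k\in S_D$ with $Mx_k\to z_0\notin M(S_D)$.

*Step 1: joining $x_k$ to $x_{k+1}$.* Let $(\zeta_i)$ be a sequence of measurable selections whose values are dense in each $D(t)$. Fix $k$. Since $D(t)$ is connected, some finite chain
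$$x_k(t),\ \zeta_{i_1}(t),\ \dots,\ \zeta_{i_m}(t),\ x_{k+1}(t)$$
has all steps shorter than $1/k$. Choose the first suitable list of indices in a fixed enumeration. This choice is measurable in $t$.

Let $\beta_k(t,\cdot)$ be the corresponding polygonal path on $[0,1]$, with equally spaced nodes. Extend it by $x_k(t)$ on $(-\infty,0]$ and by $x_{k+1}(t)$ on $[1,\infty)$. Then $\beta_k$ is Carathéodory, takes values in $C(t)$, and stays within $1/k$ of $D(t)$.

For a positive integer $l$, let $\phi(t)$ be the fractional part of $lt/T$. For every $w\in L^1(I,Y)$,
$$\int_{\{\phi<\alpha\}}w\,dt\longrightarrow\alpha\int_0^Tw\,dt\qquad(l\to\infty),$$
uniformly in $\alpha\in[0,1]$. This is clear for continuous $w$ and follows in general by density.

Let $u_\alpha=x_{k+1}$ on $\{\phi<\alpha\}$, and $u_\alpha=x_k$ elsewhere. Apply the last formula to $w=h(\cdot,x_{k+1})-h(\cdot,x_k)$. We can then fix $l$ such that every $Mu_\alpha$ is within $1/k$ of the segment $[Mx_k,Mx_{k+1}]$. For $\eta>0$, put
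$$\tilde\gamma(t,k+\alpha)=\beta_k\Big(t,\ \alpha+\frac{\alpha-\phi(t)}{\eta}\Big),\qquad0\le\alpha\le1.$$
This equals $x_k(t)$ at $\alpha=0$ and $x_{k+1}(t)$ at $\alpha=1$. It agrees with $u_\alpha(t)$ outside $\{|\phi-\alpha|<\eta\}$, a set of measure at most $2\eta T$. Since $h$ is integrably bounded on $C$, we can fix $\eta$ such that every $M\tilde\gamma(\cdot,k+\alpha)$ is within $2/k$ of $[Mx_k,Mx_{k+1}]$.

*Step 2: a path converging to $z_0$.* Doing this for all $k$ gives a Carathéodory map $\tilde\gamma$ on $I\times[1,\infty)$ with $M\tilde\gamma(\cdot,s)\to z_0$ as $s\to\infty$. Choose $1\le s_0<s_1<\cdots$, tending to infinity, such that $\|M\tilde\gamma(\cdot,s)-z_0\|<2^{-j-1}$ for $s\ge s_j$.

Let $s(r)$ be continuous and nonincreasing on $(0,\infty)$, with $s(2^{-j})=s_j$ and $s(r)=s_0$ for $r\ge1$. Then $\gamma(t,r)=\tilde\gamma(t,s(r))$ belongs to $C(t)$ and satisfies
$$\|M\gamma(\cdot,r)-z_0\|<r\quad(r>0),\qquad\lim_{r\downarrow0}\operatorname{dist}(\gamma(t,r),D(t))=0. \tag{7}$$

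*Step 3: the field.* For $r\ge0$, define the Carathéodory function
$$\omega=\omega(t,\xi,r)=\inf_{r'>0}\big(|\xi-\gamma(t,r')|+|r-r'|\big).$$
Set $V=0$ where $\omega=0$, and
$$V(t,\xi,r)=\min\{1,\omega\}\,\big(\gamma(t,r+\omega/2)-\xi\big)\quad\text{where }\omega>0.$$
We have $|V|\le\min\{1,\omega\}(c(t)+|\xi|)$, so $V$ is Carathéodory. Property (i) follows from this bound and the convexity of $C(t)$.

If $V=0$ and $\omega>0$, the choice $r'=r+\omega/2$ gives $\omega\le\omega/2$, which is impossible. Hence $V=0$ implies $\omega=0$. This in turn implies $\xi=\gamma(t,r)$ when $r>0$, and $\xi\in D(t)$ when $r=0$.

Suppose that $x\in K$ satisfies the equation in (ii), and put $r=\|Mx-z_0\|$. If $r>0$, then $x=\gamma(\cdot,r)$, contradicting (7). If $r=0$, then $x\in S_D$ and $Mx=z_0$, contradicting the choice of $z_0$. □

In the main theorem, the players may also control variables that do not enter the memory. We say that a game is *driven by $M$* if it is played on a set $S_{\tilde C}\subset L^2(I,\mathbb R^{\tilde n})$ of type (1) and is a game with memory $x\mapsto M(Ax)$ in the sense of Definition 2.1. Here $A:\mathbb R^{\tilde n}\to\mathbb R^n$ is linear and $A\tilde C(t)\subset C(t)$. Taking $A$ to be the identity shows that every game on $K$ with memory $M$ is of this kind.

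**Theorem 4.2** *Let $K$ and $M$ be as in Sect. 2.1. The following are equivalent.*

(a) *$M$ is closed on continua.*

(b) *$EVI(F,K)$ has a solution for every operator $F$ with memory $M$.*

(c) *Every game driven by $M$ has an equilibrium.*

*If* (a) *fails, then* (b) *fails for a single-valued operator, and* (c) *fails for a two-player game on $K\times K$ whose costs are strongly convex in the players' own variables.*

*Proof* Assume (a), and take $z,\lambda,D$ from Theorem 4.1. Then $z=Mx$ for some $x\in S_D$. This $x$ solves $EVI(F_\lambda,K)$, and $\lambda\in R(Mx)$. So (b) holds.

For a measurable family of continua $\tilde D(t)\subset\tilde C(t)$, Filippov's lemma gives $AS_{\tilde D}=S_{A\tilde D}$. Hence $x\mapsto M(Ax)$ is also closed on continua. The implication just proved and Theorem 3.1(ii), applied to this memory, give (c).

Assume that (a) fails. Take $z_0$ and $V$ from Proposition 4.2, and write $v_x(t)=V(t,x(t),\|Mx-z_0\|)$. For every $x\in K$, we have $x+v_x\in K$ and $v_x\ne0$. The map $F(x)=-v_x$ is an operator with memory $M$. Testing with $x'=x+v_x$ shows that $EVI(F,K)$ has no solution.

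On $K\times K$, consider
$$\theta_1(x^1,x^2)=\|x^1-x^2\|^2,\qquad\theta_2(x^1,x^2)=\|x^2-x^1-v_{x^1}\|^2.$$
This game is driven by $M$: take $A(\xi^1,\xi^2)=\xi^1$, $B_1=0$, $B_2=\mathrm{Id}$, $\Phi_\nu=0$ and $Q_\nu=O_\nu=Y$. Each player can always obtain cost zero. An equilibrium would therefore satisfy $x^1=x^2=x^1+v_{x^1}$, which is impossible. □

**Corollary 4.1** *Every game with memory $M$ on $K$ has an $\varepsilon$-equilibrium for each $\varepsilon>0$. The memory is closed on continua, and hence the game has an exact equilibrium, in each of the following cases:*

(i) *$\dim Y<\infty$;*

(ii) *$h(t,\xi)=\sigma(t,\xi)k(t)$, with $\sigma$ a real Carathéodory function and $k:I\to Y$ measurable.*

*Proof* Apply Theorem 4.1 to the operator of Theorem 3.1, and choose $x_j\in S_D$ with $Mx_j\to z$. Then $\Delta_K(x_j)\to0$ by Theorem 3.1(i). In case (ii), $h(t,\cdot)$ maps each continuum onto a segment. Thus Lemma 3.1(ii) gives closedness on continua in both cases. □

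These two cases cover the two models in (3). They cannot be combined. Say that a memory has *$d$ stocks and $e$ totals* if
$$Mx=\Big(\int_0^{\,\cdot}\sigma(t,x(t))\,dt,\ \int_0^T\tau(t,x(t))\,dt\Big)\in L^2(I,\mathbb R^d)\times\mathbb R^e,$$
where $\sigma$ and $\tau$ are Carathéodory and have the growth required of $h$.

**Corollary 4.2** *Let $d,e\ge0$ be integers. All games as in Definition 2.1 whose memory has $d$ stocks and $e$ totals have an equilibrium if and only if $d=0$ or $(d,e)=(1,0)$.*

*Proof* Sufficiency is Corollary 4.1, with $k(t)=1_{[t,T]}$ in the second case.

Otherwise, $d\ge1$ and $d+e\ge2$. Take $C(t)=D(t)=[-1,1]$. Let the first component of $\sigma$ be $\xi$, let one other component of $(\sigma,\tau)$ be $|\xi|^2$, and let the rest vanish. For $x_j(t)=\operatorname{sign}\sin jt$, the first stock tends uniformly to zero, while $|x_j|^2=1$ a.e. So $Mx_j$ converges. A preimage $x$ of the limit would satisfy both $x=0$ and $\int_0^T|x|^2dt=T$. Hence $M$ is not closed on continua. Theorem 4.2 gives a game without equilibrium, and its memory again has $d$ stocks and $e$ totals. □

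Finally, a cumulative shared constraint, such as an emission cap, can be added.

**Corollary 4.3** *Let $M$ be closed on continua, and let $\psi:Y\to\mathbb R$ be continuous and convex. Assume that $\langle y,h(t,\cdot)\rangle$ is convex for all $t\in I$ and $y\in\partial\psi(Z)$, and that $\psi(Mx_0)<0$ for some $x_0\in K$. Then every game with memory $M$ has an equilibrium on $\Omega=\{x\in K:\psi(Mx)\le0\}$.*

*Proof* Let $F$ be the operator of Theorem 3.1, with data $(\Lambda,R,G)$. Since $Z$ is compact, $\partial\psi(Z)$ is bounded. Let $\Lambda_0$ be its closed convex hull, with the weak topology. On the parameter set $\Lambda\times[0,1]\times\Lambda_0$, define
$$R'(z)=R(z)\times\operatorname*{argmax}_{\alpha\in[0,1]}\alpha\psi(z)\times\partial\psi(z),$$
$$G'(t,\xi,\lambda,\alpha,y)=(1-\alpha)G(t,\xi,\lambda)+\alpha\,\partial_\xi\langle y,h(t,\xi)\rangle.$$
As in Theorem 3.1, these data satisfy Definition 3.1. By Theorem 4.2, the associated EVI on $K$ has a solution $x$.

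Split the corresponding selection of $G'$ measurably into its two terms, and apply the subgradient inequalities for $\langle y,h(t,\cdot)\rangle$ and $\psi$. This gives $g\in F(x)$ such that
$$(1-\alpha)\langle\!\langle g,x'-x\rangle\!\rangle+\alpha\big(\psi(Mx')-\psi(Mx)\big)\ge0\qquad\forall x'\in K.$$
If $\alpha=1$, then $\psi(Mx)\ge0$, and $x'=x_0$ gives a contradiction. Hence $\alpha<1$, which implies $\psi(Mx)\le0$ and $\alpha\psi(Mx)=0$. It follows that $\langle\!\langle g,x'-x\rangle\!\rangle\ge0$ for all $x'\in\Omega$. Theorem 3.1(ii) completes the proof. □

## 5 Conclusions

For pointwise constraints and costs of the form (2), the compactness assumption of [4] can be replaced by closedness of the memory on continua, and no weaker condition on the memory suffices for all games that it drives. The condition does not involve the functions $\ell_\nu$ and $\Phi_\nu$. It holds in nonsmooth models with average costs or with one stock.

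Our reformulation uses the composite structure (H1)–(H4). We do not know whether, for a finite-dimensional memory, it is enough that each cost be a continuous function of $Mx$ that is semistrictly quasiconvex in the player's own strategy.
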